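# Sharp dependence conditions for the asymptotic normality of regression S and MM estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study S and MM estimates in linear and nonlinear regression when the predictors and the errors are independent stationary sequences. Let $a_k$ and $b_k$ be nonincreasing bounds on their strong mixing coefficients. We prove that these bounds guarantee $\sqrt n$-asymptotic normality of the estimated regression parameter if and only if $\sum_k b_k\int_0^{a_k}Q^2<\infty$, where $Q$ is the tail quantile function of the centered gradient of the regression function. For sequences with trivial remote past, no mixing rate is needed: covariance bounds $O(k^{-a})$ and $O(k^{-b})$ suffice exactly when $a+b>1$. In particular, the theorem of Fasano, Maronna, Sued and Yohai on $\phi$-mixing data holds for the regression parameter without its rate and symmetry assumptions.

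## 1. Introduction

Suppose that the observations $z_i=(x_i,y_i)\in R^p\times R$ follow the model
$$y_i=g(x_i,\beta_0)+u_i,\tag{1.1}$$
where $g$ is known, $\beta_0\in B\subseteq R^q$, and $x_i$ is independent of $u_i$. Any intercept is absorbed into the error. The S estimates of Rousseeuw and Yohai [20] and the MM estimates of Yohai [23] are standard high breakdown estimates of $\beta_0$. We ask how much serial dependence they tolerate.

The closest earlier result is Theorem 6 of Fasano, Maronna, Sued and Yohai [8]. It establishes Fisher-consistency, weak continuity and weak differentiability of the estimating functionals. When the sequences $\{x_i\}$ and $\{u_i\}$ are independent, it gives asymptotic normality for dependent data in two cases:

- part (viii): the predictors are i.i.d. and the errors are stationary and ergodic;
- part (ix): the data are $\phi$-mixing with $\sum\phi_k^{1/2}<\infty$ and the errors are symmetric.

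Sakata and White [21] and Croux, Dhaene and Hoorelbeke [6] also treat weakly dependent data. Other extensions concern uniformity over contamination neighborhoods [15], increasing dimension [22] and structured covariances [14]. Long memory in both predictors and errors has been studied under linear process assumptions by Robinson and Hidalgo [19] and Koul and Surgailis [13]. Zhang et al. [24] show that random regressors protect least squares against correlated errors.

For a single strongly mixing sequence, Doukhan, Massart and Rio [7] found a quantile condition for the central limit theorem, whose sharpness is studied in [7] and [4]. Peligrad [16] gives a central limit theorem for a product of two independent bounded absolutely regular Markov chains, one with summable coefficients and the other with coefficients $o(1/k)$.

We find the exact condition on the *pair* of mixing rates. It involves their product, so both sequences may have long memory. Necessity is proved for every model satisfying our regularity conditions, with its given marginal distributions, and for every pair of monotone rates. We also obtain an exact condition on covariance decay, with no linear or Gaussian structure. No moments are needed beyond those in [8].

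In this range the intercept and scale estimates may converge more slowly than $n^{-1/2}$, and the remainder provided by weak differentiability is too large. We replace it with a remainder that depends only on how far the empirical distribution is from making $x$ and $u$ independent.

Section 2 defines the estimates. Sections 3 and 4 treat consistency and differentiability. The main results are in Section 5, and the proofs are collected in Section 6.

## 2. Definitions of estimates

Let $G_0$ and $F_0$ be the distributions of $(x,y)$ and $u$. We write $\mathrm E_G$ and $\mathrm{Cov}_G$ for expectation and covariance under $G$. Throughout, $u=y-g(x,\beta_0)$ is regarded as a function of $(x,y)$.

**Condition 1.** For $j=0,1$, the loss $\rho_j$ is even and twice continuously differentiable, with $\rho_j(0)=0$. For some $k_j>0$, it is strictly increasing on $[0,k_j]$ and equal to $1$ on $[k_j,\infty)$.

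Put $\psi_j=\rho_j'$. For $\xi=(\beta,\mu)\in B\times R$ and $s>0$, define
$$M_j(G,\xi,s)=\mathrm E_G\,\rho_j\Big(\frac{y-g(x,\beta)-\mu}{s}\Big),$$
$$S(G)=\inf\{s>0:\inf_\xi M_0(G,\xi,s)\le\delta\},\qquad T_j(G)=\arg\min_\xi M_j(G,\xi,S(G)),$$
where $\delta\in(0,1)$. Thus $T_0$ is the S functional and $T_1$ is the MM functional. Any measurable choice of minimizer is allowed. Write $T=(T_0,T_1,S)$, and let $T_{j,\beta}$ be the $\beta$ component of $T_j$.

Put $q_j(t,s)=\mathrm E\rho_j((u-t)/s)$. If $F_0$ is continuous, the equation $\min_tq_0(t,s)=\delta$ has a unique solution $\sigma_0>0$ (see Section 6.1).

**Condition 2.** $F_0$ is continuous, and $q_j(\cdot,\sigma_0)$ has a unique minimizer $\mu_j$ for $j=0,1$.

**Condition 3.** The function $g$ is Borel in $x$ and continuous in $\beta$. Moreover:

(a) if $\beta_n\in B$, $t_n\in R$ and $g(x,\beta_n)+t_n\to_p g(x,\beta_0)$, then $\beta_n\to\beta_0$;

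(b) either $B$ is compact, or the sets $\{(x,y):y>g(x,\beta)+\mu\}$ form a Vapnik–Chervonenkis (VC) class.

In [8], uniqueness of $\mu_j$ is deduced from unimodality of the errors and log-concavity of $1-\rho_j$. Condition 3 covers both settings of that paper. For compact $B$, passing to subsequences reduces (a) to the identifiability condition of [8]. In the linear model, normalizing $(\beta_n-\beta_0,t_n)$ shows that (a) holds if $x$ is not concentrated on a hyperplane, and half-spaces form a VC class.

## 3. Fisher-consistency and consistency

**Theorem 1.** *Under Conditions 1–3, $S(G_0)=\sigma_0$, and $(\beta_0,\mu_j)$ is the unique minimizer defining $T_j(G_0)$. Let $G_n$ be the empirical distributions of a stationary ergodic sequence with marginal $G_0$. Then, almost surely, $T(G_n)$ exists for large $n$ and $T(G_n)\to T(G_0)$.*

**Remark 1.** For linear regression, [8] also requires every hyperplane to have $x$-probability less than $1-\delta$. When $\delta=1/2$, this excludes all binary predictors.

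The requirement is necessary for weak continuity. Indeed, suppose that $\mathrm P(c^\top x+t=0)\ge1-\delta$ with $\|c\|=1$. The distributions of $(x+cy/n,y)$ converge weakly to $G_0$. Their S scale is zero, because $\xi=(nc,nt)$ fits a mass of at least $1-\delta$ exactly. Theorem 1 shows that consistency holds nevertheless.

## 4. Differentiability of the regression functionals

Dots denote derivatives with respect to $\beta$. Define
$$v=\dot g(x,\beta_0)-\mathrm E\dot g(x,\beta_0),\qquad A=\mathrm Evv^\top,$$
$$h_j(t)=\psi_j\Big(\frac{t-\mu_j}{\sigma_0}\Big),\qquad \kappa_j=\mathrm E\psi_j'\Big(\frac{u-\mu_j}{\sigma_0}\Big).$$

**Condition 4.** The function $g$ is twice continuously differentiable in $\beta$ on a ball $B_0\subseteq B$ centered at $\beta_0$, and
$$\mathrm E\sup_{\beta\in B_0}\big(\|\dot g(x,\beta)\|^2+\|\ddot g(x,\beta)\|\big)<\infty.$$
The matrix $A$ is nonsingular, and $\kappa_0\kappa_1\ne0$.

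These assumptions are also made in [8], where it is implicit that $\beta_0$ is an interior point. They give
$$\mathrm Eh_j(u)=0,\qquad \mathrm Eh_j(u)^2>0.\tag{4.1}$$
The equality holds because $\mu_j$ is a minimizer. For the inequality, note that $\{\psi_j=0,\psi_j'\neq0\}$ is countable and $F_0$ is continuous. Hence $h_j(u)=0$ a.s. would force $\kappa_j=0$.

Fix a compact interval $J$ whose interior contains the supports of $h_0$ and $h_1$. Define
$$\Delta(G)=\Big(\int_J\|\mathrm{Cov}_G(v,\mathbf 1\{u\le t\})\|^2\,dt\Big)^{1/2}.$$
This quantity vanishes whenever $x$ and $u$ are independent under $G$, whatever their marginal distributions.

**Theorem 2.** *Assume Conditions 1–4. Let $G_n$ be random distributions such that $T(G_n)\to T(G_0)$ a.s., and $\mathrm E_{G_n}d\to\mathrm E_{G_0}d$ a.s. for each $G_0$-integrable function $d$. Then there are random variables $\varepsilon_n\to0$ a.s. such that, for $j=0,1$ and large $n$,*
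$$\Big\|T_{j,\beta}(G_n)-\beta_0-\frac{\sigma_0}{\kappa_j}A^{-1}\mathrm{Cov}_{G_n}(v,h_j(u))\Big\|\le\varepsilon_n\Delta(G_n).\tag{4.2}$$

**Remark 2.** The remainder in [8] is small relative to the average of the full influence function, including its intercept and scale components. For ergodic errors these need not be $O_p(n^{-1/2})$. A refinement such as (4.2) is therefore needed even to complete the argument for part (viii) of their theorem.

## 5. S and MM estimates under dependence

Call $\{x_i\},\{u_i\}$ an *admissible pair* if the two sequences are independent, and each is stationary and ergodic with the marginal distribution prescribed by $G_0$. We index them by all integers. Let $G_n$ be the empirical distribution of $z_1,\dots,z_n$, and put $\hat\beta_j=T_{j,\beta}(G_n)$ and $v_i=v(x_i)$.

Let $\mathcal X_i=\sigma(x_l:l\le i)$ and
$$\alpha_x(k)=\sup\{|\mathrm P(E\cap E')-\mathrm P(E)\mathrm P(E')|:E\in\mathcal X_0,\ E'\in\sigma(x_l:l\ge k)\}.$$
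The sequence $\{x_i\}$ is *strongly mixing* if $\alpha_x(k)\to0$. It is *$\rho$-mixing* if the maximal correlation between the same two $\sigma$-fields tends to zero. It is *regular* if $\bigcap_i\mathcal X_i$ is trivial. Recall that
$$\phi\text{-mixing}\ \Rightarrow\ \rho\text{-mixing}\ \Rightarrow\ \text{strongly mixing}\ \Rightarrow\ \text{regular}.$$
Every causal function of an i.i.d. sequence is also regular. Define $\mathcal U_i$ and $\alpha_u$ in the same way for the errors.

The distribution of the predictors enters through
$$Q(t)=\inf\{s\ge0:\mathrm P(\|v\|>s)\le t\},\qquad L(t)=\int_0^tQ(s)^2\,ds.$$
The function $L$ is finite, concave and nondecreasing, and it is positive for $t>0$. We also use the covariances
$$\gamma_x(k)=\mathrm Ev_0^\top v_k,\qquad \gamma_u(k)=\int_J\mathrm{Cov}(\mathbf 1\{u_0\le t\},\mathbf 1\{u_k\le t\})\,dt.$$
A *weight* is a positive, nondecreasing, concave sequence $(w_k)_{k\ge0}$. An example is $(1+k)^s$ with $0\le s\le1$.

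### 5.1. Asymptotic normality

**Theorem 3.** *Assume Conditions 1–4, and let an admissible pair satisfy one of the following.*

*(a) $\sum_{k\ge1}\alpha_u(k)L(\alpha_x(k))<\infty$.*

*(b) Both sequences are regular. For one of the two orderings $(\gamma,\tilde\gamma)$ of $\gamma_x,\gamma_u$, either $\sum_k|\gamma(k)|<\infty$, or there is a weight such that*
$$\sum_{k\ge0}w_k\gamma(k)^2<\infty,\qquad \sum_{k\ge0}\tilde\gamma(k)^2/w_k<\infty.\tag{5.1}$$

*(c) Both sequences are $\rho$-mixing, at any rate.*

*Then the following statements hold for $j=0,1$.*

*(i) The limit*
$$\Sigma_j=\lim_{n\to\infty}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\mathrm E[h_j(u_0)h_j(u_k)]\,\mathrm E[v_0v_k^\top]$$
*exists, and*
$$\sqrt n(\hat\beta_j-\beta_0)=\frac{\sigma_0}{\kappa_j}A^{-1}\frac1{\sqrt n}\sum_{i=1}^nv_ih_j(u_i)+o_p(1)\ \to_d\ N\Big(0,\frac{\sigma_0^2}{\kappa_j^2}A^{-1}\Sigma_jA^{-1}\Big).\tag{5.2}$$

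*(ii) Under (b) or (c), $\Sigma_j$ is positive definite.*

*(iii) If also $\sum_k\alpha_u(k)<\infty$, then the whole vector $\sqrt n(T(G_n)-T(G_0))$ has a centered normal limit.*

Part (viii) of [8, Theorem 6] is the case $\alpha_x(k)=0$, $k\ge1$, of (a). Their part (ix) is contained in (iii). In fact, $\sum\alpha_u(k)<\infty$ makes $\gamma_u$ absolutely summable, so (iii) then holds for every regular sequence of predictors, without symmetry of the errors.

Cases (b) and (c) rely on the product form of the score. For a single sequence with finite variance, the central limit theorem can fail under $\rho$-mixing [3]. It can also fail for uncorrelated strongly mixing variables [11].

### 5.2. Necessary and sufficient conditions

**Theorem 4.** *Fix a model satisfying Conditions 1–4, and fix $j\in\{0,1\}$. Let $(a_k)_{k\ge1}$ and $(b_k)_{k\ge1}$ be nonincreasing sequences in $[0,1]$. Let $\mathcal A$ be the class of admissible pairs with $\alpha_x(k)\le a_k$ and $\alpha_u(k)\le b_k$ for all $k\ge1$. The following are equivalent.*

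*(A) $\displaystyle\sum_{k\ge1}b_k\int_0^{a_k}Q(t)^2\,dt<\infty$.*

*(B) Statement (5.2) holds for every pair in $\mathcal A$.*

*(C) $\hat\beta_j-\beta_0=O_p(n^{-1/2})$ for every pair of strongly mixing sequences in $\mathcal A$.*

Necessity refers to the class $\mathcal A$. An individual pair can satisfy (5.2) when (A) fails, for instance through Theorem 3(b).

If $v$ is bounded, (A) reads $\sum a_kb_k<\infty$. If $\mathrm P(\|v\|>s)\asymp s^{-r}$ with $r>2$, and $a_k=k^{-a}$, $b_k=k^{-b}$, it reads
$$a(1-2/r)+b>1.$$
By comparison, applying the criterion of [7] to the joint sequence requires $\min(a,b)(1-2/r)>1$.

**Corollary 1.** *Assume Conditions 1–4, and let $a_k,b_k$ be positive and nonincreasing. Suppose that one of them is summable, or that one of $a_k/b_k$ and $b_k/a_k$ has the exact order of a weight. Then (5.2) holds for all regular admissible pairs with $\gamma_x(k)=O(a_k)$ and $\gamma_u(k)=O(b_k)$ if and only if $\sum a_kb_k<\infty$.*

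*In particular, for $a_k=k^{-a}$ and $b_k=k^{-b}$ with $a,b\ge0$, the condition is $a+b>1$.*

## 6. Proofs

The letter $C$ denotes a constant that may change from line to line.

### 6.1. Proof of Theorem 1

Since $t\psi_j(t)$ is bounded, $M_j(G,\xi,s)$ is locally Lipschitz in $s>0$, uniformly in $G$ and $\xi$. Independence of $x$ and $u$ gives
$$M_j(G_0,\xi,s)=\mathrm Eq_j\big(\mu+g(x,\beta)-g(x,\beta_0),s\big).\tag{6.1}$$
The continuous function $q_j(\cdot,s)\le1$ tends to $1$ at $\pm\infty$ and is not identically $1$. It therefore attains a minimum smaller than $1$, which by (6.1) equals $\inf_\xi M_j(G_0,\xi,s)$.

The function $s\mapsto\min_tq_0(t,s)$ is continuous and tends to $0$ as $s\to\infty$. It tends to $1$ as $s\to0$, because $F_0$ is uniformly continuous. It is strictly decreasing, because $\mathrm P(0<|u-t|<k_0s)>0$ at a minimizing $t$. Hence $\sigma_0$ is well defined and equals $S(G_0)$.

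Put $\xi_j^*=(\beta_0,\mu_j)$. We claim that
$$M_j(G_0,\xi_n,\sigma_0)\to M_j(G_0,\xi_j^*,\sigma_0)\quad\Longrightarrow\quad\xi_n\to\xi_j^*.\tag{6.2}$$
Write $\xi_n=(\beta_n,t_n)$. Outside any neighborhood of $\mu_j$, the function $q_j(\cdot,\sigma_0)$ is bounded away from its minimum. Thus (6.1) gives $t_n+g(x,\beta_n)-g(x,\beta_0)\to_p\mu_j$. Condition 3(a) yields $\beta_n\to\beta_0$, and continuity of $g$ yields $t_n\to\mu_j$. This proves (6.2) and Fisher-consistency.

Next, for each fixed $s$,
$$\sup_\xi|M_j(G_n,\xi,s)-M_j(G_0,\xi,s)|\to0\quad\text{a.s.}\tag{6.3}$$
If $B$ is compact, the bounded integrand extends continuously in $\xi$ to $B\times[-\infty,\infty]$. The class is then covered by finitely many $L^1(G_0)$ brackets of any given size, and the ergodic theorem gives (6.3).

In the VC case we use [1, Theorem 1]: along any stationary ergodic sequence in a Polish space, relative frequencies converge a.s. uniformly over any countable VC class of Borel sets. Apply this to the sets in Condition 3(b), with $\mu$ rational and $\beta$ in a countable dense subset of $B$. Right continuity extends the conclusion to all $\mu$. Then (6.3) follows from
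$$\rho_j(r/s)=1+\int\psi_j(t)\mathbf 1\{r>st\}\,dt$$
and continuity of $M_j$ in $\beta$.

By the Lipschitz property, (6.3) holds locally uniformly in $s$. Monotonicity in $s$ now gives $S(G_n)\to\sigma_0$. By (6.2), the sets
$$\{\xi:M_j(G_n,\xi,S(G_n))\le M_j(G_n,\xi_j^*,S(G_n))\}$$
shrink to $\xi_j^*$. Here, as usual, $B$ is taken to be closed. (It is enough that it be closed near $\beta_0$, as it is under Condition 4.) These sets are then eventually compact, so minimizers exist and converge to $\xi_j^*$. ∎

### 6.2. Proof of Theorem 2

We need a standard fact, also used in [8].

**Lemma 1.** *Let $d(z,\theta)$ be continuous in $\theta$, with a $G_0$-integrable envelope near $\theta_0$. For $G_n$ as in Theorem 2, almost surely, for every sequence $\eta_n\to0$,*
$$\sup_{\|\theta-\theta_0\|\le\eta_n}\|\mathrm E_{G_n}d(z,\theta)-\mathrm E_{G_0}d(z,\theta_0)\|\to0.$$

*Proof.* Apply the hypothesis on $G_n$ to $d(z,\theta_0)$ and to the functions $\sup_{\|\theta-\theta_0\|\le1/l}\|d(z,\theta)-d(z,\theta_0)\|$. The means of the latter tend to zero as $l\to\infty$, by dominated convergence. ∎

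Fix $j$. Write $T_j(G_n)=(\beta_n,t_n)$ and $s_n=S(G_n)$. Put
$$e_n(\beta)=\frac{y-g(x,\beta)-t_n}{s_n},\qquad \tilde h_n(t)=\psi_j\Big(\frac{t-t_n}{s_n}\Big),\qquad \bar g_n=\mathrm E_{G_n}\dot g(x,\beta_0),$$
$$\Lambda_n(\beta)=\mathrm E_{G_n}\big[\psi_j(e_n(\beta))(\dot g(x,\beta)-\bar g_n)\big].$$
For large $n$, the first order conditions in $\beta$ and $\mu$ give $\Lambda_n(\beta_n)=0$. Also, $\Lambda_n(\beta_0)=\mathrm{Cov}_{G_n}(v,\tilde h_n(u))$. The Jacobian of $\Lambda_n$ is
$$-s_n^{-1}\mathrm E_{G_n}\big[\psi_j'(e_n)(\dot g-\bar g_n)\dot g^\top\big]+\mathrm E_{G_n}\big[\psi_j(e_n)\ddot g\big].$$
By Lemma 1, independence and (4.1), it converges to $-\kappa_jA/\sigma_0$, uniformly on the segment from $\beta_0$ to $\beta_n$. Integration along that segment gives
$$\beta_n-\beta_0=\Big(\frac{\sigma_0}{\kappa_j}A^{-1}+o(1)\Big)\mathrm{Cov}_{G_n}(v,\tilde h_n(u)).\tag{6.4}$$

A continuously differentiable function $h$ supported in $J$ satisfies
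$$h(u)=-\int_Jh'(t)\mathbf 1\{u\le t\}\,dt.\tag{6.5}$$
Consequently, $\|\mathrm{Cov}_G(v,h(u))\|\le\|h'\|_{L^2(J)}\Delta(G)$. For large $n$, $\tilde h_n$ is supported in $J$, and $\tilde h_n'\to h_j'$ uniformly. Applying the bound to $h_j$ and to $\tilde h_n-h_j$ in (6.4) proves (4.2). ∎

### 6.3. Proof of Theorem 3

Work on the product of the two sequence spaces, with shift $\tau$. In each case at least one sequence is regular. Under (a), this holds because $\alpha_x$ or $\alpha_u$ must tend to zero. A regular sequence is mixing in the ergodic sense, and the product of a mixing system with an ergodic one is ergodic. Hence $\tau$ is ergodic, and Theorems 1 and 2 apply.

Regard $W_i(t)=\mathbf 1\{u_i\le t\}-F_0(t)$ as an element of $L^2(J)$. Then $\gamma_u(k)=\mathrm E\langle W_0,W_k\rangle$. By (6.5) and (4.1), $h_j(u_i)=-\langle W_i,h_j'\rangle$. With bars denoting sample means, we shall prove that
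$$\sum_k|\gamma_x(k)\gamma_u(k)|<\infty,\qquad n\,\mathrm E\|\bar v_n\|^2\,\mathrm E\|\bar W_n\|^2\to0.\tag{6.6}$$

We use Gordin's method [9]. Given a stationary filtration $(\mathcal F_i)$, call a centered square integrable sequence $Z_i=Z_0\circ\tau^i$ *approximable* if, for every $\varepsilon>0$, there are square integrable $(\mathcal F_i)$-martingale differences $D_i=D_0\circ\tau^i$ with
$$\limsup_n n^{-1/2}\Big\|\sum_{i=1}^n(Z_i-D_i)\Big\|_2\le\varepsilon.$$
The approximable sequences form a linear space.

For such a sequence, every limit point of $n^{-1/2}\|\sum_1^nZ_i\|_2$ is within $\varepsilon$ of $\|D_0\|_2$, so these norms converge to some $s$. By [2, Theorem 23.1], $n^{-1/2}\sum_1^nD_i\to_dN(0,\mathrm ED_0^2)$. Letting $\varepsilon\to0$ gives $n^{-1/2}\sum_1^nZ_i\to_dN(0,s^2)$.

Below, $X_i=c^\top v_i$ for a unit vector $c$, and $Y_i=h_j(u_i)$.

#### 6.3.1. Strong mixing

**Lemma 2.** *Under (a), (6.6) holds and $X_iY_i$ is approximable for $\mathcal F_i=\mathcal X_i\vee\mathcal U_i$. If $\sum\alpha_u(k)<\infty$, every bounded centered function of $u_i$ is approximable for $(\mathcal U_i)$.*

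*Proof.* Let $Q_V$ be the tail quantile function of $|V|$. Rio's inequality [18] states that
$$|\mathrm{Cov}(V,V')|\le4\int_0^\alpha Q_VQ_{V'},$$
where $\alpha$ is the strong mixing coefficient between $\sigma(V)$ and $\sigma(V')$.

For $m\ge0$, put $X^*=\mathrm E(X_0|\mathcal X_{-m})$ and $Y^*=\mathrm E(Y_0|\mathcal U_{-m})$. The identity
$$\int_0^tQ_V^2=\inf_{s\ge0}\{st+\mathrm E(V^2-s)_+\}$$
and Jensen's inequality show that $\int_0^tQ_{X^*}^2\le\int_0^tQ_{X_0}^2\le L(t)$. By Cauchy–Schwarz, for $k\ge0$,
$$|\mathrm EX^*X_k|\le4L(\alpha_x(m+k)),\qquad |\mathrm EY^*Y_k|\le4\|h_j\|_\infty^2\alpha_u(m+k).\tag{6.7}$$
The case $m=0$ and the definition of $\alpha_u$ give, for every admissible pair,
$$|\gamma_x(k)|\le4qL(\alpha_x(k)),\qquad|\gamma_u(k)|\le|J|\alpha_u(k).\tag{6.8}$$

Let $Z_i=X_iY_i$ and $R_i=\mathrm E(Z_i|\mathcal F_{i-m})$. Independence gives $R_0=X^*Y^*$. Thus, for $k\ge0$,
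$$\mathrm ER_0R_k=\mathrm ER_0Z_k=(\mathrm EX^*X_k)(\mathrm EY^*Y_k).$$
By (6.7),
$$\sup_n\frac1n\mathrm E\Big(\sum_{i=1}^nR_i\Big)^2\le C\sum_{k\ge m}\alpha_u(k)L(\alpha_x(k)),$$
which tends to zero as $m\to\infty$.

Put $\mathcal P_i=\mathrm E(\cdot|\mathcal F_i)-\mathrm E(\cdot|\mathcal F_{i-1})$. Then $Z_i-R_i=\sum_{l=0}^{m-1}\mathcal P_{i-l}Z_i$. Its partial sums differ from those of the martingale differences $D_i=\sum_{l=0}^{m-1}\mathcal P_iZ_{i+l}$ by at most $m^2\|Z_0\|_2$ in $L^2$. So $Z_i$ is approximable. The same argument with the factor $X_i$ omitted proves the last assertion of the lemma.

The first part of (6.6) follows from (6.8). For the second, put $\ell_k=L(\alpha_x(k))$. If $\alpha_u(k)\not\to0$, then $\sum\ell_k<\infty$. In that case $n\mathrm E\|\bar v_n\|^2$ is bounded, while $\mathrm E\|\bar W_n\|^2\to0$ by the mean ergodic theorem. The case $\ell_k\not\to0$ is symmetric.

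Suppose that both sequences tend to zero. The quantity in question is at most
$$\frac Cn\sum_{0\le k<n}\ell_k\sum_{0\le k<n}\alpha_u(k).$$
For fixed $K$, deleting the first $K$ terms of each sum changes this by $o(1)$. Both sequences are nonincreasing, so Chebyshev's sum inequality bounds what remains by $C\sum_{k\ge K}\ell_k\alpha_u(k)$. Let $K\to\infty$. ∎

#### 6.3.2. Regular sequences

Integrals over frequencies refer to normalized Lebesgue measure on the circle $\mathbb T$, and $|\lambda|$ is the distance from $\lambda$ to $0$ on $\mathbb T$.

Let $H$ be the complex Hilbert space $L^2(\mathcal U_0)\ominus L^2(\mathcal U_{-1})$. By regularity, any centered $V\in L^2(\mathcal U_0)$ has an orthogonal expansion $V=\sum_{l\le0}\eta_l\circ\tau^l$ with $\eta_l\in H$. Put
$$\Phi_V(\lambda)=\sum_{l\le0}e^{\mathrm il\lambda}\eta_l\in L^2(\mathbb T;H).$$
The sequence $V\circ\tau^i$ has spectral density $f_V=\|\Phi_V\|^2$, which is even for real $V$. If $V\neq0$, then $f_V>0$ a.e., because a nonzero Hardy function is nonzero a.e. on the circle. The same statements hold for the predictors.

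Summing these densities over orthonormal coordinates of $v$ and of $W$ gives integrable functions $f_x,f_u\ge0$ with Fourier coefficients $\gamma_x,\gamma_u$. The bases are arbitrary, so
$$f_X\le f_x,\qquad f_Y\le\|h_j'\|_{L^2(J)}^2f_u.\tag{6.9}$$

For $n\ge2$, consider the Fejér and Poisson kernels
$$K_n(\lambda)=\frac1n\Big|\sum_{l=1}^ne^{\mathrm il\lambda}\Big|^2,\qquad \Pi_n(\lambda)=\sum_k(1-1/n)^{|k|}e^{\mathrm ik\lambda}.$$
Their explicit formulas give $\Pi_n(\lambda)\asymp n(1+n|\lambda|)^{-2}$ and $K_n\le C\Pi_n$. Since $(1+n|\lambda|)(1+n|\omega|)\ge1+n|\lambda-\omega|$, we also have
$$n^{-1}K_n(\lambda)K_n(\omega)\le C\,\Pi_n(\lambda-\omega).\tag{6.10}$$

The truncation argument in the next lemma is familiar from Sobolev spaces; compare Brezis and Browder [5].

**Lemma 3.** *Under (b), $\sum_k|\gamma_x(k)\gamma_u(k)|<\infty$, the product $f_xf_u$ is integrable, and the functions $(\Pi_n*f_u)f_x$ are uniformly integrable.*

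*Proof.* Absolute convergence follows from boundedness of $\tilde\gamma$, or from (5.1) and Cauchy–Schwarz. Let $f,\tilde f$ be the densities corresponding to $\gamma,\tilde\gamma$. We show that
$$\int f\tilde f=\sum_k\gamma(k)\tilde\gamma(k).\tag{6.11}$$
This identity holds whenever $f$ is bounded and the series converges absolutely, because $\Pi_n*\tilde f\to\tilde f$ in $L^1$. That covers summable $\gamma$.

Assume (5.1), so that $f\in L^2$. For $\varphi\in L^2$ and $N\ge1$, with $K_1=1$,
$$\sum_k\min(|k|,N)|\hat\varphi(k)|^2=\frac N2\iint K_N(t)|\varphi(\lambda+t)-\varphi(\lambda)|^2\,d\lambda\,dt.$$
The right side does not increase when $f$ is replaced by $f^r=\min(f,r)$. Every weight is a nonnegative, possibly infinite, combination of $1$, the sequences $\min(k,N)$, and their increasing limit $k$. Therefore
$$\sum_kw_{|k|}|\widehat{f^r}(k)|^2\le\sum_kw_{|k|}\gamma(k)^2.$$
As $r\to\infty$, the coefficients of $f^r$ converge termwise to $\gamma$. By this bound they converge weakly in the weighted $\ell^2$ space. By (5.1), $\tilde\gamma$ defines a continuous functional on that space. Hence
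$$\int f^r\tilde f=\sum_k\widehat{f^r}(k)\tilde\gamma(k)\to\sum_k\gamma(k)\tilde\gamma(k),$$
and monotone convergence gives (6.11).

Finally, the nonnegative functions $(\Pi_n*f_u)f_x$ converge in measure to $f_uf_x$. Their integrals equal $\sum_k(1-1/n)^{|k|}\gamma_x(k)\gamma_u(k)$, which tends to $\int f_uf_x$ by (6.11). Scheffé's lemma gives convergence in $L^1$, and hence uniform integrability. ∎

The martingale below is suggested by the fixed frequency construction of Peligrad and Wu [17]. Here the frequency is integrated against the spectral representation of the predictors.

**Lemma 4.** *Under (b), (6.6) holds, $X_iY_i$ is approximable for $\mathcal F_i=\sigma(x_l:l\in\mathbb Z)\vee\mathcal U_i$, and*
$$\frac1n\mathrm E\Big(\sum_{i=1}^nX_iY_i\Big)^2\to\int f_Xf_Y>0.\tag{6.12}$$

*Proof.* By independence, the assignment
$$e^{\mathrm i(l\lambda+k\omega)}\eta\ \longmapsto\ X_k\cdot(\eta\circ\tau^l),\qquad\eta\in H,$$
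preserves inner products. It extends to a linear isometry $\mathcal I$ from $L^2(\mathbb T^2,d\lambda\,f_X(\omega)d\omega;H)$ into $L^2(\mathrm P)$. Under $\mathcal I$, multiplication by $e^{\mathrm i(\lambda+\omega)}$ corresponds to $\tau$. Writing $\Phi=\Phi_{Y_0}$, we have $\mathcal I(\Phi(\lambda))=X_0Y_0$.

By (6.9) and Lemma 3, $\int f_Xf_Y<\infty$. We may therefore define
$$D_0=\mathcal I(\Phi(-\omega)),\qquad \mathrm E|D_0|^2=\int f_Xf_Y.$$
The argument of $\mathcal I$ depends only on $\omega$, so $D_0$ lies in the closed span of the products $X_k\eta$ with $\eta\in H$. Thus $D_i=D_0\circ\tau^i$ are martingale differences for $(\mathcal F_i)$.

The isometry and the substitution $\omega\mapsto-\omega$ give
$$\frac1n\mathrm E\Big|\sum_{i=1}^n(X_iY_i-D_i)\Big|^2=\int r_nf_X,\tag{6.13}$$
where
$$r_n(\omega)=\int K_n(\lambda-\omega)\|\Phi(\lambda)-\Phi(\omega)\|^2\,d\lambda.$$
Continuity of translations in $L^2(\mathbb T;H)$ gives $\int r_n\to0$. Hence $r_nf_X\to0$ in measure. Moreover,
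$$r_nf_X\le2(K_n*f_Y+f_Y)f_X\le C(\Pi_n*f_u+f_u)f_x.$$
The right side is uniformly integrable by Lemma 3, so (6.13) tends to zero. This gives the limit in (6.12), and taking the real part of $D_0$ gives approximability. The limit is positive because $X_0\neq0$ and $Y_0\ne0$, so that $f_Xf_Y>0$ a.e.

It remains to prove the second part of (6.6). We have
$$n\,\mathrm E\|\bar v_n\|^2\,\mathrm E\|\bar W_n\|^2=\int\Big[\frac{K_n(\omega)}n\int K_nf_u\Big]f_x(\omega)\,d\omega.$$
The bracket is at most $K_n(\omega)\gamma_u(0)$, which tends to zero for $\omega\neq0$. By (6.10), it is also at most $C(\Pi_n*f_u)(\omega)$. Lemma 3 again shows that the integral tends to zero. ∎

#### 6.3.3. The $\rho$-mixing case

For scalar sequences, the next lemma follows from the Helson–Sarason theorem [10]; see also [12, Chapter V]. We give a direct proof that covers Hilbert space values.

**Lemma 5.** *Under (c), both $\gamma_x$ and $\gamma_u$ are square summable. Hence (b) holds with $w_k=1$.*

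*Proof.* Let $(V_i,\gamma,f)$ stand for $(v_i,\gamma_x,f_x)$ or $(W_i,\gamma_u,f_u)$. Choose $N\ge1$ such that the maximal correlation at lag $N$ is at most $1/2$. The correlation inequality extends to complex Hilbert space values by expansion in real coordinates. Apply it to linear combinations of $V_0,V_{-1},\dots$ and of $V_N,V_{N+1},\dots$. For polynomials $P_1,P_2$ evaluated at $e^{\mathrm i\lambda}$, this gives
$$\Big|\int e^{\mathrm iN\lambda}P_1P_2f\Big|\le\frac12\Big(\int|P_1|^2f\Big)^{1/2}\Big(\int|P_2|^2f\Big)^{1/2}.$$
By uniform approximation, the same holds for functions analytic in the disc and continuous on its closure.

A polynomial $P$ with no zeros on the circle is a finite Blaschke product times a function with no zeros in the closed disc. Taking a square root of the latter, we can write $P=P_1P_2$ with $|P_1|^2=|P_2|^2=|P|$ on the circle. Therefore
$$\Big|\int e^{\mathrm iN\lambda}Pf\Big|\le\frac12\int|P|f.$$
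By continuity this holds for all polynomials. Rotating $P$ shows that it holds for all translates of $f$, and hence for $K_n*f$.

Let $\gamma_n(k)=(1-|k|/n)_+\gamma(k)$ and $s_n=\sum_{k\ge N}\gamma_n(k)^2$. Take $P(\zeta)=\sum_{k\ge N}\gamma_n(k)\zeta^{k-N}$. Cauchy–Schwarz gives $s_n\le\frac12s_n^{1/2}\|K_n*f\|_2$. Consequently,
$$s_n\le\tfrac14\|K_n*f\|_2^2\le\tfrac14\big(2s_n+2N\gamma(0)^2\big).$$
So $s_n\le N\gamma(0)^2$. Let $n\to\infty$. ∎

#### 6.3.4. Completion of the proof

In all three cases, (6.6) holds and the sequences $c^\top v_ih_j(u_i)$ are approximable for a common filtration. We have
$$\mathrm{Cov}_{G_n}(v,\mathbf 1\{u\le t\})=\frac1n\sum_{i=1}^nv_iW_i(t)-\bar v_n\bar W_n(t).$$
By independence,
$$\frac1n\mathrm E\int_J\Big\|\sum_{i=1}^nv_iW_i(t)\Big\|^2dt=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma_x(k)\gamma_u(k).$$
Thus (6.6) gives $\Delta(G_n)=O_p(n^{-1/2})$ and
$$\mathrm{Cov}_{G_n}(v,h_j(u))=\frac1n\sum_{i=1}^nv_ih_j(u_i)+o_p(n^{-1/2}).$$
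Theorem 2 now gives the expansion in (5.2). The matrix whose limit defines $\Sigma_j$ is the covariance matrix of $n^{-1/2}\sum_1^n v_ih_j(u_i)$. Approximability and the Cramér–Wold device therefore prove (i). Part (ii) follows from (6.12).

For (iii), let $\theta=(\xi_0,\xi_1,s)$. Let $e_j$ be the residual at $\xi_j$ divided by $s$, and let $g_j^*=(\dot g^\top,1)^\top$ be evaluated at $\xi_j$. As in [8], put
$$\Psi(z,\theta)=\big(\psi_0(e_0)g_0^*,\ \psi_1(e_1)g_1^*,\ \rho_0(e_0)-\delta\big).$$
For large $n$, $\mathrm E_{G_n}\Psi(z,T(G_n))=0$. The last coordinate vanishes because $\inf_\xi M_0(G_n,\xi,s)$ is continuous in $s$.

By (4.1), the expected Jacobian $\mathbf D$ of $\Psi$ at $T(G_0)$ is block triangular. Its diagonal blocks are $-\sigma_0^{-1}$ times
$$\kappa_0\mathrm Eg_0^*g_0^{*\top},\qquad \kappa_1\mathrm Eg_1^*g_1^{*\top},\qquad \mathrm Ee_0\psi_0(e_0).$$
The first two are nonsingular, since $\det\mathrm Eg_j^*g_j^{*\top}=\det A$. The third is positive by (4.1), since $t\psi_0(t)>0$ whenever $\psi_0(t)\ne0$. Lemma 1 gives
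$$T(G_n)-T(G_0)=-(\mathbf D^{-1}+o(1))\,\mathrm E_{G_n}\Psi(z,T(G_0)).$$

Every linear combination of the coordinates of $\Psi(z_i,T(G_0))$ is a linear combination of terms $c^\top v_ih_j(u_i)$ and a bounded centered function of $u_i$. The latter is approximable for $(\mathcal U_i)$ by Lemma 2. By independence, it is also approximable for both filtrations used above. The Cramér–Wold device proves (iii). ∎

### 6.4. Proofs of Theorem 4 and Corollary 1

Theorem 3 gives (A)$\Rightarrow$(B), and (B)$\Rightarrow$(C) is immediate. Suppose that (A) fails. We construct a strongly mixing pair in $\mathcal A$ that violates (C).

Put $s_k=\sum_{l\le k}b_lL(a_l)$ and $\epsilon_k=\frac12(s_1/s_k)^{1/2}$. By the Abel–Dini theorem, $\sum\epsilon_k^2b_kL(a_k)=\infty$. Concavity gives $L(\epsilon_ka_k)\ge\epsilon_kL(a_k)$. We may thus replace $(a_k,b_k)$ by $(\epsilon_ka_k,\epsilon_kb_k)$. From now on, both sequences are at most $1/2$ and decrease strictly to zero.

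#### 6.4.1. A sequence with a prescribed mixing bound

The construction is a variant of Matheron's dead leaves model. Superposing rare long blocks on many scales is also a familiar device in counterexamples for mixing sequences; see [4, 11].

Put $\pi_0=1$, $\pi_m=a_{2^m}$ for $m\ge1$, and $p_m=\pi_m-\pi_{m+1}$. An *interval of level $m$* is a set of $2^m$ consecutive integers. Declare the intervals *active* independently, those of level $m$ with probability $\theta_m$, where
$$(1-\theta_m)^{2^m}=\frac{1-\pi_m}{1-\pi_{m+1}}.$$
In particular, all singletons are active.

Let $m(i)$ be the highest level of an active interval containing $i$. A telescoping product gives $\mathrm P(m(i)\ge m)=\pi_m$. So $m(i)$ is finite a.s., and equals $m$ with probability $p_m$. The *owner* of $i$ is the leftmost active interval of level $m(i)$ containing $i$. Write $i\sim l$ if $i$ and $l$ have the same owner.

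Give each interval of level $m$ a mark with distribution $\nu_m$, independently of everything else. Let $\zeta_i$ be the mark of the owner of $i$.

**Lemma 6.** *The sequence $\{\zeta_i\}$ is stationary, has marginal distribution $\sum_mp_m\nu_m$, and satisfies $\alpha_\zeta(k)\le a_k$ for $k\geq1$. Moreover,*
$$\mathrm P(0\sim k,\ m(0)=m)\ge p_m/8\qquad\text{for }1\le k\le2^{m-1}.\tag{6.14}$$

*Proof.* Stationarity and the form of the marginal follow from the construction.

For $i\ge k$, define $\zeta_i^*$ by the same rule, using only intervals with positive left endpoint. These variables are independent of $\{\zeta_i:i\le0\}$. They agree with $\{\zeta_i:i\ge k\}$ unless an active interval contains both $0$ and $k$. That event has probability at most $\pi_m\le a_k$, where $m$ is the least integer with $2^m>k$.

Let $E$ be an event determined by $\{\zeta_i:i\le0\}$, let $E'$ be determined by $\{\zeta_i:i\ge k\}$, and let $E^*$ be the starred version of $E'$. Then
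$$|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{E'})|=|\mathrm E(\mathbf 1_E-\mathrm P(E))(\mathbf 1_{E'}-\mathbf 1_{E^*})|\le a_k.$$

The event in (6.14) occurs if exactly one active interval of level at least $m$ meets $\{0,k\}$, and that interval has level $m$ and contains both points. At most $2^{l+1}$ intervals of level $l$ meet $\{0,k\}$. The probability is therefore at least
$$(2^m-k)\theta_m\prod_{l\ge m}(1-\theta_l)^{2^{l+1}}=(2^m-k)\theta_m(1-\pi_m)^2\ge2^m\theta_m/8.$$
Finally, $p_m\le2^m\theta_m$ by the union bound. ∎

#### 6.4.2. The predictors and the errors

Construct $\{u_i\}$ by Lemma 6 from $(b_k)$, with every $\nu_m$ equal to $F_0$.

Independently, construct $\{x_i\}$ from $(a_k)$ with the following marks. Let $P_x$ be the prescribed distribution of $x$. Couple $x$ with a uniform variable $U$ so that $\|v(x)\|=Q(U)$ a.s. Let $\tilde\nu_m$ be the conditional distribution of $x$ given $\pi_{m+1}<U\le\pi_m$, and take
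$$\nu_m=\tfrac12(\tilde\nu_m+P_x).$$
Then $\sum_mp_m\nu_m=P_x$. The pair is therefore strongly mixing and belongs to $\mathcal A$. Subscripts $x$ and $u$ will distinguish the two constructions.

Put $\varrho_m=p_m^{-1}\int_{\pi_{m+1}}^{\pi_m}Q^2$. Under $\nu_m$, the second moment of $\|v\|$ is at least $\varrho_m/2$. Since $v$ is centered under $P_x$, the squared norm of its mean under $\nu_m$ is at most $\varrho_m/4$. The trace $t_m$ of its covariance matrix under $\nu_m$ thus satisfies $t_m\ge\varrho_m/4$.

Define the nonnegative even sequence
$$\varphi(k)=\sum_mt_m\,\mathrm P(0\sim_xk,\ m_x(0)=m).$$
Condition on the active intervals, and bound the conditional second moment below by the conditional variance. For any fixed finite set $I$, this gives
$$\mathrm E\Big\|\sum_{i\in I}v_i\Big\|^2\ge\sum_{i,l\in I}\varphi(l-i).\tag{6.15}$$
For $k\ge1$, the least $m$ with $2^{m-1}\ge k$ satisfies $2^m\le4k$. Summing (6.14) from this level upward gives
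$$\varphi(k)\ge L(a_{4k})/32,\qquad\mathrm P(0\sim_uk)\ge b_{4k}/8.\tag{6.16}$$

Let $I_i$ be the $\sim_u$ class of $i$. It is finite and independent of the predictors. By stationarity, for each $k$,
$$\sum_i\mathrm E\frac{\mathbf 1\{i,\,i+k\in I_0\}}{|I_0|}=\sum_i\mathrm E\frac{\mathbf 1\{-i,\,k\in I_0\}}{|I_0|}=\mathrm P(0\sim_uk).$$
Together with (6.15) and (6.16), this yields
$$\mathrm E\Big[\frac1{|I_0|}\Big\|\sum_{i\in I_0}v_i\Big\|^2\Big]\ge\sum_k\varphi(k)\mathrm P(0\sim_uk)\ge\frac1{256}\sum_{k\ge1}b_{4k}L(a_{4k})=\infty.\tag{6.17}$$
The last series diverges because $b_kL(a_k)$ is nonincreasing and not summable.

#### 6.4.3. Failure of $\sqrt n$-consistency

For each $\sim_u$ class $I$, put
$$d_I=\sum_{i\in I\cap[1,n]}(v_i-\bar v_n),\qquad N_n=\sum_I\|d_I\|^2.$$
We first show that
$$N_n/n\to\infty\quad\text{a.s.}\tag{6.18}$$
Fix $K$. If $2^K\le i\le n-2^K$ and $m_u(i)\le K$, then $I_i\subseteq[1,n]$ and $|I_i|\le2^K$. Using $\|r-r'\|^2\ge\frac12\|r\|^2-\|r'\|^2$, we obtain
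$$\frac{N_n}n\ge\frac1{2n}\sum_{i=2^K}^{n-2^K}\frac{\mathbf 1\{m_u(i)\le K\}}{|I_i|}\Big\|\sum_{l\in I_i}v_l\Big\|^2-2^K\|\bar v_n\|^2.$$
The summands form a stationary ergodic sequence, since the whole construction is a factor of an i.i.d. sequence indexed by left endpoints. Also, $\bar v_n\to0$ a.s. Let $n\to\infty$ and then $K\to\infty$. The ergodic theorem and (6.17) give (6.18).

Let $\mathcal G$ be generated by the predictors and by the active intervals of the error construction. Given $\mathcal G$, the vectors $d_I$ are fixed and sum to zero, and the values $u_I$ of the errors on the classes are i.i.d. with distribution $F_0$. For every bounded function $h$,
$$n\,\mathrm{Cov}_{G_n}(v,h(u))=\sum_Id_I\big(h(u_I)-\mathrm Eh(u)\big).$$
Taking indicators gives $\mathrm E[n^2\Delta(G_n)^2\mid\mathcal G]\le|J|N_n$. Hence
$$n\Delta(G_n)/N_n^{1/2}=O_p(1).\tag{6.19}$$

Now put $\Xi_n=n\,\mathrm{Cov}_{G_n}(v,h_j(u))$ and $c_0=\mathrm Eh_j(u)^2>0$. Conditional independence gives
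$$\mathrm E[\|\Xi_n\|^2\mid\mathcal G]=c_0N_n,\qquad\mathrm E[\|\Xi_n\|^4\mid\mathcal G]\le3\|h_j\|_\infty^4N_n^2.$$
By the Paley–Zygmund inequality,
$$\mathrm P(\|\Xi_n\|^2\ge c_0N_n/2)\ge\eta,\qquad\eta=\frac{c_0^2}{12\|h_j\|_\infty^4}>0.$$

The pair is jointly ergodic, so Theorems 1 and 2 apply. With (6.19), they give
$$\frac{n(\hat\beta_j-\beta_0)}{N_n^{1/2}}=\frac{\sigma_0}{\kappa_j}A^{-1}\frac{\Xi_n}{N_n^{1/2}}+o_p(1).$$
By (6.18), for every $K<\infty$,
$$\liminf_n\mathrm P\big(\sqrt n\|\hat\beta_j-\beta_0\|>K\big)\ge\eta.$$
Thus (C) fails, and Theorem 4 is proved. ∎

#### 6.4.4. Proof of Corollary 1

Suppose that $\sum a_kb_k<\infty$. If one sequence is summable, Theorem 3(b) applies directly. If $b_k/a_k\asymp w_k$, then both $w_k\gamma_x(k)^2$ and $\gamma_u(k)^2/w_k$ are $O(a_kb_k)$, so (5.1) holds. The other ordering is symmetric.

Suppose that $\sum a_kb_k=\infty$. Put
$$\tilde a_k=\min\{t:L(t)=L(1)a_k/a_1\},\qquad\tilde b_k=b_k/b_1.$$
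These sequences violate (A). The pair supplied by Theorem 4 is strongly mixing, hence regular, and does not satisfy (5.2). By (6.8), it has $\gamma_x(k)=O(a_k)$ and $\gamma_u(k)=O(b_k)$.

Finally, the power sequences satisfy the hypothesis of the corollary. If $|a-b|\le1$, take $w_k=(1+k)^{|a-b|}$. Otherwise one of them is summable. ∎
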